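\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\quer}{\mathcal{Q}}
\newcommand{\cov}{\widehat{G}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pos}{pos}

\begin{document}
\title{No Local Characterization of the Optimal Average Error\\ under Approximate Differential Privacy}
\author{Claude}
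\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal root mean squared error for a workload of counting queries over a universe $\univ$, on databases of size at most $n$, under approximate differential privacy. Nikolov~\cite{Nik15} showed that the restrictions of the workload to $n$ universe elements determine this error up to a factor polynomial in $\log n$ and $\log|\univ|$. He asked whether stronger lower bounds, such as fingerprinting codes, could remove the dependence on $\univ$. We show that no lower bound witnessed by a small part of the workload can do so.

For every large $n$ there are $\gamma=\gamma(n)>0$ and arbitrarily large workloads on which every $(1/10,1/(150n^2))$-private mechanism has error at least $n/20$. Yet every restriction to $|\univ|^\gamma$ elements, and every projection onto a $\gamma$ fraction of the dimensions, can be answered with error $O(\sqrt n\log n)$. It follows that no dimension with bounded witnesses characterizes private query release with average error, even qualitatively. The workloads are parity queries on the homology cover of a random regular graph.
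\end{abstract}

\section{Introduction}

A basic goal in the theory of privacy is to read off, from a collection of statistics, how accurately they can be published. We model a database as a multiset $D$ of at most $n$ elements of a finite universe $\univ$, one for each individual, and we use the standard notion of privacy.

\begin{definition}[\cite{DMNS,DR14}]
Two databases are \emph{neighboring} if one is obtained from the other by adding one element. A randomized algorithm $\mech$ is \emph{$(\eps,\delta)$-differentially private} if, for all neighboring $D,D'$ and all events $O$,
\[
\Pr[\mech(D)\in O]\le e^\eps\,\Pr[\mech(D')\in O]+\delta .
\]
\end{definition}

Our subject is the approximate case, $\delta>0$. A \emph{counting query} is a predicate $q\colon\univ\to\{0,1\}$, and its answer is the number of elements of $D$ that satisfy it. A \emph{workload} $\quer$ is a finite list of queries, which we identify with the matrix $A=(q(e))_{q\in\quer,e\in\univ}$. We write $\opt(n,A)$ for the smallest average (root mean squared) error of a private mechanism for $A$, and $A_S$ for the restriction of $A$ to the columns in $S\subseteq\univ$.\footnote{Formal definitions are in Section~\ref{sec:prelim}. In the introduction $\eps$ is a small constant and $\delta$ is inverse polynomial in $n$.}

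Reconstruction attacks show that error $\Omega(\sqrt n)$ can be necessary~\cite{DN}. Far more than $n$ queries can nevertheless be answered with nontrivial error~\cite{BLR}, and in fact with error $\sqrt n$ times logarithmic factors in the size of $A$~\cite{HR10}. Since many workloads are easier than the worst case, a line of work starting with Hardt and Talwar~\cite{HT10} has tried to determine the optimal error of each individual workload. Improving on Nikolov, Talwar, and Zhang~\cite{NTZ}, Nikolov~\cite{Nik15} gave an efficient mechanism whose error nearly matches a spectral lower bound. That lower bound looks at no more than $n$ columns, so his theorem contains a local-to-global principle:
\begin{equation}\label{eq:nik}
\opt(n,A)\le (\log n)^{O(1)}(\log|\univ|)^{1/4}\cdot\max_{|S|\le n}\opt(n,A_S).
\end{equation}

The factor $(\log|\univ|)^{1/4}$ is polynomial in the length of a record, and~\eqref{eq:nik} says nothing once records are long compared with $n$. Nikolov asked whether the dependence on $\univ$ can be removed. He suggested replacing the spectral bound with a stronger one, possibly derived from fingerprinting codes~\cite{BUV}. Vadhan~\cite[Open Problem 5.25]{Vad17} asked the related question of characterizing the sample complexity of a counting workload. There has been progress through Gaussian width~\cite{KN17}, through packing numbers under concentrated privacy~\cite{BBNS}, and through a geometric form of fingerprinting~\cite{LT24}.

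The natural plan behind these questions is to find the right list of obstructions: a workload should be hard for $n$ individuals only if it contains a hard problem whose size is bounded in terms of $n$. The spectral and discrepancy bounds~\cite{NTZ,MN12} use $n$ columns. A fingerprinting code for $n$ users lives in polynomially many dimensions. The lower bound for thresholds~\cite{BNSV} uses a tower of exponentials of columns. We show that no such list is complete, whatever the bound on the size.

\begin{theorem}[Informal]\label{thm:informal}
For every large $n$ there are $\gamma=\gamma(n)>0$ and arbitrarily large counting workloads $A$ with $\opt(n,A)\ge n/20$, such that
\[
\opt(m,A_S)=O(\sqrt m\log m)\qquad\text{and}\qquad\opt(m,\Pi A)=O(\sqrt m\log m)
\]
for all $2\le m\le n$, all sets $S$ of at most $|\univ|^\gamma$ columns, and all orthogonal projections $\Pi$ of rank at most $\gamma|\quer|$.
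\end{theorem}

Answering $0$ to every query gives error at most $n$, so the whole workload is as hard as possible, up to a constant. In contrast, each of its small parts can be answered with error $\alpha m$ from $m=\tilde O(1/\alpha^2)$ individuals, as long as $m\le n$.

The theorem has two consequences. First, a lower bound that is certified by a submatrix or a projection of size depending only on $n$ must lose a factor $\Omega(\sqrt n/\log n)$ on some workloads. Up to logarithmic factors this is no better than the spectral bound.\footnote{In the analysis of~\cite{Nik15}, bounding the error of the projection step by the diameter of the body onto which it projects gives the ratio $\tilde O(\sqrt n)$ for every universe.} Second, no parameter in the style of the VC, fat-shattering, or Littlestone dimensions tells us which families of workloads can be answered with average error $o(n)$ (Corollary~\ref{cor:dim}).

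Both the privacy notion and the error measure matter here. Under pure or concentrated privacy, restrictions of bounded size determine the optimal average error within a constant factor (Proposition~\ref{prop:cdp}). Under approximate privacy with \emph{worst-case} error, the Littlestone dimension gives a qualitative characterization for counting queries~\cite{ABLMM,BLM20}. In this respect average error, usually the more tractable measure, is the less well behaved one.

We should also say what the theorem does not show. It rules out local lower bounds as a route to Nikolov's question, but it does not rule out an efficient mechanism that is competitive for some other reason. Moreover, our universes have at least tower size in $n$, and $\gamma(n)$ is correspondingly small. So some dependence on $|\univ|$ is unavoidable for local bounds, but we do not show that it must be a power of $\log|\univ|$.

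The closest earlier work on average error is by Lyu and Talwar~\cite{LT24}. They showed that random workloads can be easier under approximate privacy than their packing numbers suggest, and they asked which geometric properties govern the sample complexity. In private learning, recent work shows that the VC and Littlestone dimensions do not determine the sample complexity~\cite{DS26} and refutes the log-star conjecture~\cite{ST26}. Moran, Shlimovich, and Yan~\cite{MSY26} used random graphs to construct partial and multiclass concept classes of constant Littlestone dimension that are not privately learnable. These theorems concern particular dimensions and learning problems. Ours applies to all local parameters at once, and its hard instances must be realized in Euclidean space.

\paragraph{Techniques.}
Suppose that the columns are indexed by the vertices of a graph, and that their correlations decay slowly with the distance. If the data lie on a short path, an accurate mechanism must in effect output a vertex near that path. In a rooted tree this is easy, because it can move toward the root until the data points merge. In a finite regular graph of large girth, no direction can play this role. If we extend the path at random in both directions, then the point of the extended path closest to the output will probably lie between the data points. The mechanism therefore solves the interior point problem, which is impossible on a long enough path~\cite{BNSV}. Random extensions are used in a similar way inside the proof in~\cite{BNSV}.

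Average error forces us to realize the graph by Euclidean vectors, with nearby vertices close and \emph{all} distant vertices far apart. Expanders have no such realization. We use the $\F_2$-homology cover, which Arzhantseva, Guentner, and \v{S}pakula~\cite{AGS} used to separate coarse embeddability from coarse amenability, and which Ostrovskii~\cite{Ost12} used to embed graphs of large girth in $\ell_1$. The cover and its Hamming geometry are theirs.

To handle restrictions of size $|\univ|^\gamma$, which is far larger than the girth, we prove that every subgraph of the cover that branches often is exponentially large in the size of the base graph. Smaller subgraphs are then forests up to a few well-separated edges. For forests we give a mechanism whose error does not depend on the universe: it finds the relevant coordinates by a private binary search and applies the projection mechanism of~\cite{NTZ} to them. The statement of our theorem is modeled on Erd\H{o}s's graphs of large chromatic number in which all subgraphs up to linear size are $3$-colorable~\cite{Erd62}.

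\section{Preliminaries}\label{sec:prelim}

We write $[T]=\{1,\dots,T\}$. The distance in a graph $H$ is $d_H$. It is infinite between different components, and $\lambda^\infty=0$ for $0<\lambda<1$. Distances to an edge are measured to its nearer endpoint. A walk is \emph{non-backtracking} if it never uses the same edge twice in a row. All constants in $O(\cdot)$ are absolute.

\subsection{Measures of Error}

Let $B=(b_e)_{e\in\univ}$ be a family of vectors in a Euclidean space, and put $B(D)=\sum_{e\in D}b_e$. We define
\[
\err(\mech,n,B)=\max_{|D|\le n}\bigl(\E\|\mech(D)-B(D)\|^2\bigr)^{1/2},
\qquad
\opt_{\eps,\delta}(n,B)=\inf_\mech\err(\mech,n,B),
\]
where $\mech$ ranges over $(\eps,\delta)$-differentially private mechanisms on databases of size at most $n$.

We view a workload $A$ as the family of its columns $a_e\in\R^\quer$, with the \emph{normalized} inner product $\langle y,y'\rangle=|\quer|^{-1}\sum_q y_qy'_q$. Then $\err$ is the root mean squared error per query, and $\|a_e\|\le1$. Passing from $A$ to a restriction $A_S$ or to a projection $\Pi A$ cannot increase $\opt$, which is why these operations give lower bounds.

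The optimal error is stable under small changes of the Gram matrix.

\begin{lemma}\label{lm:transfer}
If the families $B=(b_e)$ and $W=(w_e)$ satisfy $|\langle b_e,b_f\rangle-\langle w_e,w_f\rangle|\le\xi$ for all $e,f$, then
\[
\opt_{\eps,\delta}(m,B)^2\le4\opt_{\eps,\delta}(m,W)^2+4m^2\xi .
\]
\end{lemma}
\begin{proof}
Given the output $y$ of a mechanism for $W$, choose a database $D'$ of size at most $m$ that minimizes $\|W(D')-y\|$, and output $B(D')$. We have $\|W(D')-W(D)\|\le2\|y-W(D)\|$. The histograms of $D$ and $D'$ differ by at most $2m$ in $\ell_1$, so $\|B(D')-B(D)\|^2\le\|W(D')-W(D)\|^2+4m^2\xi$.
\end{proof}

\subsection{Composition and Basic Mechanisms}

We use the following standard facts~\cite{DR14}. Privacy is preserved by post-processing, and the parameters $\eps$ and $\delta$ add up under adaptive composition. Adding Laplace noise of scale $1/\eps$ to a count, or to each entry of the histogram, is $(\eps,0)$-private. For $\eps\le1$ and $\delta\le1/2$, a sum of vectors of norm at most $1$ is made $(\eps,\delta)$-private by Gaussian noise $N(0,\sigma^2I)$ with $\sigma=O(\sqrt{\log(1/\delta)}/\eps)$.

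The next lemma is the analysis of the projection mechanism.

\begin{lemma}[\cite{NTZ,Nik15}]\label{lm:proj}
Let $K=\conv\{\pm f_1,\dots,\pm f_N\}$ for unit vectors $f_i$, let $y\in sK$, and let $\zeta\sim N(0,\sigma^2I)$. The point $\bar y$ of $sK$ nearest to $y+\zeta$ satisfies $\E\|\bar y-y\|^2\le2s\sigma\sqrt{2\ln(2N)}$.
\end{lemma}
\begin{proof}
By convexity $\langle y+\zeta-\bar y,\,y-\bar y\rangle\le0$. Hence $\|\bar y-y\|^2\le\langle\zeta,\bar y-y\rangle\le2s\max_i|\langle\zeta,f_i\rangle|$, and the Gaussian maximal inequality applies.
\end{proof}

We also need to select popular candidates at a cost that does not depend on the number of candidates.

\begin{lemma}[cf.~\cite{KKMN,DVGM}]\label{lm:select}
Let $0<\eps,\delta\le1/2$. There is an $(\eps,\delta)$-private algorithm that receives at most one vote from each individual and outputs a set of candidates. The set never contains a candidate with no votes, and it always contains every candidate with at least $\tau=O(\log(1/\delta)/\eps)$ votes.
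\end{lemma}
\begin{proof}
Let $t=1+\lceil\ln(1/\delta)/\eps\rceil$ and $\tau=2t$. Put $p(0)=0$ and $p(c)=\min\{\delta e^{\eps(c-1)},1/2\}$ for $1\le c\le t$, so that $p(t)=1/2$. Put $p(c)=1-p(2t-c)$ for $t\le c\le2t$, and $p(c)=1$ for larger $c$. Output each candidate independently, with probability $p(c)$ if it has $c$ votes. One individual changes one count by one, and
\[
0\le p(c+1)-p(c)\le(e^\eps-1)\min\{p(c),1-p(c+1)\}+\delta .
\]
This is immediate for $c<t$ and follows by symmetry for $c\ge t$. It implies privacy.
\end{proof}

\subsection{The Interior Point Problem}

An \emph{interior point} of $(t_1,\dots,t_n)\in[T]^n$ is any $t$ with $\min_it_i\le t\le\max_it_i$. Bun, Nissim, Stemmer, and Vadhan proved that finding one privately requires $n=\Omega(\log^*T)$. We need the following case.

\begin{theorem}[{\cite[Theorem 3.2]{BNSV}}]\label{thm:ip}
For every $n$ there is $T=T(n)$ such that no algorithm that is $(1/5,1/(50n^2))$-differentially private with respect to replacing one entry outputs an interior point of every input in $[T]^n$ with probability at least $3/4$.
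\end{theorem}

\section{A Projection Mechanism for Forests}

In this section we show that vectors whose correlations decay exponentially along a forest can be summed with error $\tilde O(\sqrt m)$. The bound does not depend on the size, depth, or degrees of the forest, or on the rate of decay.

\begin{lemma}\label{lm:forest}
Let $F$ be a finite forest, $S$ a set of its vertices, and $0<\lambda<1$. Suppose that $B=(b_v)_{v\in S}$ satisfies $|\langle b_v,b_{v'}\rangle-\lambda^{d_F(v,v')}|\le2/m$ for all $v,v'\in S$. Then for $0<\eps\le1$ and $0<\delta\le1/2$,
\[
\opt_{\eps,\delta}(m,B)=O\bigl(\sqrt{m/\eps}\,\log(m/\delta)\bigr).
\]
\end{lemma}
\begin{proof}
For $m=1$ we output $0$, so let $m\ge2$. Root each tree of $F$. A vertex counts as its own ancestor in this proof.

\emph{Coarsening.} Write $\lambda=e^{-\theta}$ and let $h=\max\{1,\lfloor1/(\theta m)\rfloor\}$. Then $\theta(h-1)\le1/m$ and $\theta h\ge1/(2m)$. The vertices whose depth is divisible by $h$ form a rooted forest $\bar F$, in which the parent of a vertex is its ancestor $h$ steps up. Let $\bar v$ be the nearest ancestor of $v$ in $\bar F$.

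If $u$ is the lowest common ancestor of $v$ and $v'$, then $\bar u$ is that of $\bar v$ and $\bar v'$ in $\bar F$. Each of the three depths is rounded down by at most $h-1$, so $|d_F(v,v')-h\,d_{\bar F}(\bar v,\bar v')|\le2(h-1)$. With $\mu=\lambda^h\le e^{-1/(2m)}$, this gives
\[
\bigl|\lambda^{d_F(v,v')}-\mu^{d_{\bar F}(\bar v,\bar v')}\bigr|\le2/m .
\]

\emph{Sparse vectors.} Attach an infinite upward ray to each root of $\bar F$, and write $d$ for the distance in the resulting forest. Take orthonormal vectors $e_z$ indexed by its vertices. By summing a geometric series, we see that the unit vectors
\begin{equation}\label{eq:rep}
\sqrt{1-\mu^2}\sum_{z\text{ ancestor of }\bar v}\mu^{d(\bar v,z)}e_z
\end{equation}
have inner products exactly $\mu^{d(\bar v,\bar v')}$.

Let $k$ be the least integer with $L:=2^k-1\ge2m\ln m$. Divide the depths into consecutive \emph{bands} of $L$ depths each, and number the \emph{levels} in each band $1,\dots,L$ from the top. The ancestors of $\bar v$ in its own band form a path starting at level $1$, and so do its ancestors in the band above. We call these two paths the \emph{pieces} of $v$.

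Let $w_v$ be the restriction of~\eqref{eq:rep} to the two pieces. The omitted part has norm at most $\mu^L\le1/m$. So the Gram matrices of $B$ and $W=(w_v)_{v\in S}$ differ by at most $6/m$ in each entry. By Lemma~\ref{lm:transfer} it suffices to prove the bound for $W$, and for this we use Algorithm~\ref{alg:forest}. There $f_z$ denotes the unit vector proportional to $\sum_{z'}\mu^{d(z,z')}e_{z'}$, where $z'$ ranges over the ancestors of $z$ in its band, and $P_Z$ denotes the projection onto the coordinates in $Z$.

\begin{algorithm}[ht]
\caption{Projection Mechanism for Forests}\label{alg:forest}
\begin{algorithmic}[1]
\REQUIRE \emph{(Public)} The forest and the vectors $W$. \emph{(Private)} A database $D$ of size at most $m$.
\STATE $Z\leftarrow\emptyset$.
\FOR{$i=1,\dots,k$}
\STATE Each piece of each element of $D$ votes for its highest vertex that is outside $Z$ and whose level is divisible by $2^{k-i}$, if there is one.
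\STATE Run Lemma~\ref{lm:select} with parameters $(\eps/(4k),\delta/(4k))$, once on the votes in even bands and once on the votes in odd bands.
\STATE Add to $Z$ each selected vertex and all its ancestors in its band.
\ENDFOR
\STATE Release $\tilde y=P_ZW(D)+\zeta\in\R^Z$ by the Gaussian mechanism with parameters $(\eps/2,\delta/2)$.
\ENSURE The point of $2m\conv\{\pm f_z:z\in Z\}$ nearest to $\tilde y$, or $0$ if $Z=\emptyset$.
\end{algorithmic}
\end{algorithm}

\emph{Privacy.} Each individual has one piece in an even band and one in an odd band, and $\|w_v\|\le1$. So the algorithm is $(\eps,\delta)$-private by composition.

\emph{Error outside $Z$.} Let $\tau=O(k\log(k/\delta)/\eps)$ be the threshold from Lemma~\ref{lm:select}. Call a vertex \emph{heavy} if it lies on at least $\tau$ pieces of elements of $D$. The ancestors of a heavy vertex in its band are heavy. We claim that after round $i$, the set $Z$ contains every heavy vertex whose level is divisible by $s=2^{k-i}$.

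Let $z$ be such a vertex, and suppose that it is outside $Z$ when round $i$ begins. Its level is then an odd multiple of $s$, by induction or, for $i=1$, because $L<2^k$. Either the level is $s$, or the ancestor $s$ levels above $z$ is heavy and has level divisible by $2s$. In the second case that ancestor, and everything above it in the band, is already in $Z$. In both cases every piece through $z$ votes for $z$, so $z$ is selected. This proves the claim.

At the end $Z$ contains all heavy vertices. The vector $y=W(D)$ is nonnegative, and $y_z\le\tau\sqrt{1-\mu^2}$ for $z\notin Z$. Also $\sum_zy_z\le m\sqrt{1-\mu^2}/(1-\mu)$. Hence
\[
\|y-P_Zy\|^2\le\tau m\,\frac{1-\mu^2}{1-\mu}\le2\tau m .
\]

\emph{Error inside $Z$.} A piece meets $Z$ in a top segment. If this segment is nonempty and ends at $z$, then the restriction of $w_v$ to it is $cf_z$ for some $0\le c\le1$. So $P_Zy\in2m\conv\{\pm f_z:z\in Z\}$. Every vertex of $Z$ lies on a piece of an element of $D$, so $|Z|\le2mL$. By Lemma~\ref{lm:proj}, applied conditionally on $Z$, the expected squared error on these coordinates is $O(m\sqrt{\log(1/\delta)\log m}/\eps)$.

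Since $k=O(\log m)$, the two contributions add up to $O((m/\eps)\log^2(m/\delta))$.
\end{proof}

\section{A Hard Workload with No Small Hard Part}

We now prove the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $n\ge10^4$ there are $\gamma=\gamma(n)>0$ and matrices $A\in\{0,1\}^{\quer\times\univ}$, with $|\univ|$ arbitrarily large and $|\quer|=\lceil5n^2\ln|\univ|\rceil$, such that:
\begin{enumerate}
\item[(i)] $\opt_{\eps,\delta}(n,A)\ge n/20$ whenever $\eps\le1/10$ and $\delta\le1/(150n^2)$.
\item[(ii)] For all $1\le m\le n$, $0<\eps\le1$, $0<\delta\le1/2$, and all $S\subseteq\univ$ with $|S|\le|\univ|^\gamma$,
\[
\opt_{\eps,\delta}(m,A_S)\le C\sqrt{m/\eps}\,\log(m/\delta).
\]
\item[(iii)] The bound in (ii) also holds for $\opt_{\eps,\delta}(m,\Pi A)$, for every orthogonal projection $\Pi$ of $\R^\quer$ of rank at most $\gamma|\quer|$.
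\end{enumerate}
\end{theorem}

Fix $n$, let $T=T(n)$ be as in Theorem~\ref{thm:ip}, and set
\[
J=10^4\,T,\qquad\lambda=e^{-1/J},\qquad R=\lceil J\ln n\rceil,\qquad r=4R+1,\qquad\ell=2r+1,\qquad\eta=\frac1{1200\,\ell}.
\]
Correlations will decay at distance $J$, and they will be at most $\lambda^R\le1/n$ beyond distance $R$. All these parameters depend only on $n$.

\subsection{The Workload}

We start from a graph of large girth whose small subgraphs are sparse. Its existence is standard.

\begin{lemma}\label{lm:base}
There are $\kappa=\kappa(\eta)>0$ and arbitrarily large simple $100$-regular graphs $G=(V,E)$ of girth greater than $2\ell$, in which any $s\le\kappa|V|$ vertices span at most $(1+\eta)s$ edges.
\end{lemma}
\begin{proof}
In the configuration model, the probability of having no cycle of length at most $2\ell$, including loops and double edges, tends to a positive constant as $|V|\to\infty$~\cite{Bol80}. Fix a set of $s\le|V|/4$ vertices, and expose the partners of its half-edges one at a time. There are at most $100s$ exposures, and each lands in the set with conditional probability at most $2s/|V|$. So the probability that sparsity fails is at most
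\[
\sum_{1\le s\le\kappa|V|}\Bigl(\frac{e|V|}{s}\Bigr)^s2^{100s}\Bigl(\frac{2s}{|V|}\Bigr)^{(1+\eta)s}
\le\sum_{1\le s\le\kappa|V|}\bigl(2^{104}(s/|V|)^\eta\bigr)^s .
\]
If $2^{104}\kappa^\eta\le1/2$, this tends to $0$ by dominated convergence.
\end{proof}

Fix such a graph $G$ and a vertex $v_0$. We identify sets of edges with vectors in $\F_2^E$, and write $|x|$ for the size of $x$. Let $\partial x\in\F_2^V$ be the set of vertices of odd degree in $x$. Our universe is
\[
\univ=\{x\in\F_2^E:\ \partial x=v_0+v\text{ for some }v\in V\}.
\]
The vertex $v$ is unique, and we call it $\pos(x)$. The universe contains $\ker\partial$, and $|E|=50|V|$, so
\begin{equation}\label{eq:size}
2^{49|V|}\le|\univ|\le2^{50|V|}.
\end{equation}

Let $\cov$ be the graph on $\univ$ in which $x$ and $y$ are adjacent when $|x+y|=1$. For $x\in\univ$ and $e\in E$, we have $x+e\in\univ$ exactly when $e$ is incident to $\pos(x)$, and then $\pos(x+e)$ is the other endpoint of $e$. Thus $\cov$ is $100$-regular. Every walk in $G$ from $\pos(x)$ lifts to a unique walk in $\cov$ from $x$, and the lift ends at $x$ plus the sum of the edges used. Non-backtracking walks in $\cov$ project to non-backtracking walks in $G$, so $\cov$ also has girth greater than $2\ell$.

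\begin{lemma}[cf.~\cite{AGS,Ost12}]\label{lm:metric}
For all $x,y\in\univ$ we have $d_{\cov}(x,y)\ge|x+y|$, with equality if $|x+y|\le2\ell$.
\end{lemma}
\begin{proof}
Each step changes one coordinate, which gives the inequality. If $|x+y|\le2\ell$, then $x+y$ contains no cycle, and $\partial(x+y)=\pos(x)+\pos(y)$. An acyclic edge set with at most two vertices of odd degree is empty or is a path between those vertices. The lift of this path joins $x$ to $y$.
\end{proof}

The queries are random parities. For each of $|\quer|=\lceil5n^2\ln|\univ|\rceil$ queries $q$, choose $E_q\subseteq E$ by including each edge independently with probability $(1-\lambda)/2$. Let $q(x)=|x\cap E_q|\bmod2$, and let $A$ be the resulting matrix.

It is convenient to work with the unit vectors $b_x=\mathbf 1-2a_x\in\{\pm1\}^\quer$, and we write $B=(b_x)_{x\in\univ}$. The inner product $\langle b_x,b_y\rangle$ is an average of $|\quer|$ independent signs with mean $\lambda^{|x+y|}$. By Hoeffding's inequality it deviates from this mean by more than $1/n$ with probability at most $2|\univ|^{-5/2}$. By a union bound we can fix the queries so that
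\begin{equation}\label{eq:gram}
\bigl|\langle b_x,b_y\rangle-\lambda^{|x+y|}\bigr|\le1/n\qquad\text{for all }x,y\in\univ .
\end{equation}

\subsection{The Lower Bound}

\begin{lemma}\label{lm:lower}
Every $(1/10,1/(150n^2))$-private mechanism $\mech$ has $\err(\mech,n,A)>n/20$.
\end{lemma}
\begin{proof}
Suppose that $\err(\mech,n,A)\le n/20$. Given $(t_1,\dots,t_n)\in[T]^n$, proceed as follows.
\begin{enumerate}
\item Draw $(x_1,\dots,x_T)$ uniformly from all non-backtracking walks with $T$ vertices in $\cov$.
\item Let $D=\{x_{t_1},\dots,x_{t_n}\}$ and $y=\mathbf 1-2\mech(D)/n$. Let $z\in\univ$ minimize $\|b_z-y\|$, with a fixed rule for ties.
\item Output an index $t^*$ that minimizes $d_{\cov}(z,x_{t^*})$.
\end{enumerate}
For a fixed walk, replacing one $t_i$ removes one element of $D$ and adds one. So the algorithm is $(1/5,(1+e^{1/10})/(150n^2))$-private under replacement, and hence $(1/5,1/(50n^2))$-private. We show that it contradicts Theorem~\ref{thm:ip}.

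By~\eqref{eq:gram}, $\|b_{x_t}-b_{x_1}\|^2\le2T/J+2/n\le(0.02)^2$ for all $t$. Therefore $\|B(D)/n-b_{x_1}\|\le0.02$. We also have $\E\|y-B(D)/n\|^2\le(0.1)^2$, so the event $\mathcal G$ that $\|y-B(D)/n\|\le0.4$ has probability at least $15/16$.

On $\mathcal G$ we have $\|b_z-b_{x_1}\|\le2\|y-b_{x_1}\|\le0.84$, so $\langle b_z,b_{x_1}\rangle\ge0.64$. By~\eqref{eq:gram} this forces $|z+x_1|<J$, and by Lemma~\ref{lm:metric} the whole walk lies within distance $2J$ of $z$. By the girth bound, this ball induces a tree, which we root at $z$. A non-backtracking walk in a rooted tree first moves toward the root and then moves away from it, and $t^*$ is the turning point.

Let $i=\min_kt_k$ and $j=\max_kt_k$. If $\mathcal G$ holds and $t^*>j$, then $x_{j+1}$ is the unique neighbor of $x_j$ that is closer to $z$. But $z$ depends on the walk only through $x_i,\dots,x_j$. Conditionally on these vertices and on $z$, the vertex $x_{j+1}$ is uniform over at least $99$ neighbors of $x_j$, because $\cov$ is $100$-regular. So $\Pr[\mathcal G\text{ and }t^*>j]\le1/99$.

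The distribution of the walk is invariant under reversal, so the same bound holds for $t^*<i$. Thus $t^*$ is an interior point with probability at least $1-1/16-2/99>3/4$.
\end{proof}

The use of reversal is the step that fails in a rooted tree. There a walk can be unpredictable in the direction of the leaves while its other end leads to the root.

\subsection{Small Subgraphs of the Cover}

Call a nonempty graph \emph{branching} if it has minimum degree at least $2$ and has no path with $\ell$ edges whose internal vertices all have degree $2$. The main combinatorial step is that branching subgraphs of $\cov$ are exponentially large in $|V|$. Depth-first search is a familiar way to find one long path in a locally sparse graph (see, e.g.,~\cite{KS13}). We combine it with an encoding argument to find exponentially many.

\begin{lemma}\label{lm:dfs}
Let $t=\lfloor\kappa|V|/(3\ell)\rfloor$, and assume $t\ge400$. Every branching subgraph $H$ of $\cov$ has at least $2^{t/2}$ vertices.
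\end{lemma}
\begin{proof}
A non-backtracking walk in $H$ can always be continued. By the girth bound and the branching property, it reaches a vertex of degree at least $3$ within every $\ell$ steps. Fix such a vertex $x^\circ$.

We define an infinite binary tree whose \emph{nodes} are non-backtracking walks in $H$ from $x^\circ$ to vertices of degree at least $3$. The root is the empty walk. For each node, fix two distinct edges of $H$ at its endpoint, both different from its last edge. Its children $0$ and $1$ extend it along these edges up to the next vertex of degree at least $3$. We call the added part the \emph{segment} of the child. It has at most $\ell$ edges.

\emph{The search.} For each $\beta\in\{0,1\}^t$ we run a search with $t$ steps. It maintains a stack of nodes, initially holding the root, and a subgraph $Y$ of $G$, initially the single vertex $\pos(x^\circ)$.

In step $s$ we pop the top node and \emph{expand} it. For each of its two children in turn, we follow the projection of the child's segment in $G$, adding its edges and vertices to $Y$. If we step onto a vertex that is already in $Y$, we stop there and call the child \emph{blocked}. If the edge used in that last step was not yet in $Y$, we call it a \emph{closing edge}, directed as it was traversed. Finally we push the children that are not blocked, with child $\beta_s$ on top if it is among them.

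\emph{Few children are blocked.} Let $k_s$ be the number of blocked children after $s$ steps. At that time $|V(Y)|\le1+2\ell s\le3\ell s\le\kappa|V|$. The edges of $Y$ that are not closing form a spanning tree of $Y$. By Lemma~\ref{lm:base} there are therefore at most $3\eta\ell s+1$ closing edges.

Consider a blocked child that does not create a closing edge. Its last step uses an edge already in $Y$. This must be the first step of its segment, since the only edge of $Y$ at a newly added vertex is the edge just traversed. Let $u$ be the vertex of $G$ at which the segment starts. The only edges of $Y$ at $u$ are the last edge of the parent, the first edge of the sibling, and closing edges directed into $u$. The child's first edge differs from the first two, so it is a closing edge directed into $u$.

Each vertex of $G$ is the projected endpoint of at most one node that is ever on the stack, since that endpoint was new when it was added. So each closing edge is reused in this way at most once. It follows that
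\[
k_s\le2(3\eta\ell s+1)=s/200+2 .
\]
Also $k_1=0$, because $G$ has girth greater than $2\ell$. After $s$ steps the stack has $1+s-k_s>0$ nodes, so the search runs for all $t$ steps and ends with a nonempty stack. Put $k=k_t\le t/100$.

\emph{The endpoint determines the node.} Let $\nu$ be the top node at the end, and let $x(\beta)\in V(H)$ be its endpoint. No segment of $\nu$ was blocked, so $\nu$ projects to a path in $G$ starting at $\pos(x^\circ)$. The edge set of this path is $x(\beta)+x^\circ$. Hence $x(\beta)$ determines $\nu$, and with it the sequence of children leading from the root to $\nu$.

\emph{The node almost determines $\beta$.} Call an expanded node \emph{dead} if it is not an ancestor of $\nu$. By induction on the steps, for any two nodes on the stack, the parent of the lower one is an ancestor of the higher one. So no child of a dead node is on the final stack, and each such child is blocked or dead. If there are $d$ dead nodes, then $2d\le k+d$, and so $d\le k$.

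Call step $s$ a \emph{detour} if it expands an ancestor of $\nu$ whose child $\beta_s$ is not on the way to $\nu$. That child is either blocked, or it was pushed above its sibling and has therefore been expanded. In the second case it is dead. So there are at most $k+d\le2k$ detours.

Give each step one of four labels: dead with $\beta_s=0$, dead with $\beta_s=1$, detour, or ordinary. The ancestors of $\nu$ are expanded in order of depth, so $\nu$ and the labels together determine $\beta$. At most $3k\le0.03\,t$ steps are not ordinary. The number of possible label sequences is thus at most
\[
\sum_{j\le0.03t}\binom tj3^j\le(100e)^{0.03t}\le2^{t/2}.
\]
The map $\beta\mapsto x(\beta)$ therefore takes at least $2^{t/2}$ values.
\end{proof}

Graphs with no branching subgraph can be taken apart by removing leaves and long paths, as in~\cite{ABLT}. We need the following consequence.

\begin{lemma}\label{lm:cut}
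If a finite graph $H$ has no branching subgraph, then it has a set $X$ of edges, at pairwise distance at least $r$ in $H$, such that $H-X$ is a forest.
\end{lemma}
\begin{proof}
We use induction on the number of vertices, the empty graph being trivial. If $H$ has a vertex of degree at most $1$, delete it and use the set $X$ for the remaining graph.

Otherwise $H$ has a path with $\ell=2r+1$ edges whose internal vertices have degree $2$. Delete these internal vertices to obtain $H'$, take the set $X'$ for $H'$, and add to it the middle edge of the path. The two halves of the path hang off the forest $H'-X'$, so $H-X$ is a forest. The middle edge is at distance $r$ from $H'$. A path between two edges of $X'$ either stays in $H'$ or traverses all $\ell$ deleted edges, so its length is at least $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The universe can be made arbitrarily large by~\eqref{eq:size}, and part (i) is Lemma~\ref{lm:lower}.

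For part (ii), put $\gamma_0=\kappa/(400\ell)$ and let $|S|\le|\univ|^{\gamma_0}$. Let $H$ be the subgraph of $\cov$ induced by the vertices within distance $R$ of $S$. By~\eqref{eq:size}, once $|V|$ is large enough in terms of $n$, we have $t\ge400$ and
\[
|V(H)|\le100^{R+1}\,2^{\kappa|V|/(8\ell)}<2^{t/2},
\]
where $t$ is as in Lemma~\ref{lm:dfs}. So $H$ has no branching subgraph, and Lemma~\ref{lm:cut} gives a set $X$ of edges.

Let $S_1$ consist of the elements of $S$ at distance greater than $R$ in $H$ from every edge of $X$, and let $S_2=S\setminus S_1$. Let $F_1$ be the forest $H-X$. Let $F_2$ be the union, over the edges of $X$, of the subgraphs of $H$ induced by their $2R$-neighborhoods. These neighborhoods are disjoint because $r>4R$, and each induces a tree because the girth exceeds $4R+3$. So $F_2$ is a forest containing $S_2$. We claim that
\begin{equation}\label{eq:forest}
\bigl|\lambda^{|x+y|}-\lambda^{d_{F_i}(x,y)}\bigr|\le1/n\qquad\text{for }x,y\in S_i,\ i=1,2.
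\end{equation}

If $|x+y|>R$, then $d_{F_i}(x,y)>R$ by Lemma~\ref{lm:metric}, and both terms lie in $[0,1/n]$. If $|x+y|\le R$, the same lemma gives a shortest path of $\cov$ from $x$ to $y$ of length $|x+y|$, and this path lies in $H$. For $i=1$ it avoids $X$. For $i=2$ it stays within distance $2R$ of the edge of $X$ that is near $x$. In both cases $d_{F_i}(x,y)=|x+y|$, which proves~\eqref{eq:forest}.

By~\eqref{eq:gram} and~\eqref{eq:forest}, each family $(b_x)_{x\in S_i}$ satisfies the hypothesis of Lemma~\ref{lm:forest} for every $m\le n$. Split a database $D$ over $S$ into its parts $D_1$ and $D_2$ in $S_1$ and $S_2$. Then
\[
A(D)=\tfrac12\bigl(|D|\,\mathbf 1-B(D_1)-B(D_2)\bigr).
\]
We estimate $B(D_1)$ and $B(D_2)$ by Lemma~\ref{lm:forest}, with parameters $(\eps/3,\delta/2)$ each, and we estimate $|D|$ with Laplace noise of scale $3/\eps$. The total error is $O(\sqrt{m/\eps}\log(m/\delta)+1/\eps)$. This proves (ii) when $m\ge1/\eps$. When $m<1/\eps$, the constant answer $0$ has error at most $m\le\sqrt{m/\eps}$.

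For part (iii), put $\gamma=\gamma_0/(6n^2\ln(3n))\le\gamma_0$, and let $\Pi$ have rank $k\le\gamma|\quer|$. Choose a maximal set $S\subseteq\univ$ for which the vectors $\Pi a_x$, $x\in S$, are at pairwise distance greater than $1/n$. These vectors lie in a $k$-dimensional unit ball, so comparing volumes gives $|S|\le(3n)^k\le|\univ|^{\gamma_0}$. Replace each element $x$ of the database by a fixed $x'\in S$ with $\|\Pi a_x-\Pi a_{x'}\|\le1/n$, run the mechanism for $A_S$, and apply $\Pi$. This is private, and the replacement adds at most $m/n\le1$ to the error.
\end{proof}

\subsection{Consequences for Characterizations}

Call a family of counting workloads \emph{answerable} if $\sup_A\opt_{\eps,\delta}(m,A)=o(m)$ as $m\to\infty$, where $A$ ranges over the family, $\eps=1/10$, and $\delta=1/(150m^2)$. A \emph{dimension} assigns an integer $d_\alpha(A)\ge0$ to every workload $A$ and every scale $\alpha>0$. It has \emph{bounded witnesses} if for all $\alpha$ and $k$ there is an $N$ such that $d_\alpha(A)\ge k$ implies $d_\alpha(A_S)\ge k$ for some $S$ with $|S|\le N$. This is in the spirit of the finite character property of Ben-David et al.~\cite{BHMSY}. Packing numbers and the VC, dual VC, fat-shattering, and Littlestone dimensions all have bounded witnesses.

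\begin{corollary}\label{cor:dim}
There is no dimension with bounded witnesses such that a family of counting workloads is answerable if and only if every $d_\alpha$ is bounded on it.
\end{corollary}
\begin{proof}
For each $n\ge10^4$ take $A^{(n)}$ from Theorem~\ref{thm:main} with $|\univ|^\gamma\ge n$. By part (i), the family $\{A^{(n)}\}$ is not answerable. The family of all restrictions $A^{(n)}_S$ with $|S|\le n$ is answerable. Indeed, for $m\le n$ we use part (ii), and for $m>n$ Laplace noise on the histogram gives error $O(\sqrt{|S|})=O(\sqrt m)$.

Suppose such a dimension exists, and fix $\alpha$. There is a $k$ with $d_\alpha<k$ on the second family. With $N$ the witness size for $\alpha$ and $k$, we get $d_\alpha(A^{(n)})<k$ for all $n\ge N$. So every $d_\alpha$ is bounded on the first family, a contradiction.
\end{proof}

For comparison, we record that the standard packing argument~\cite{HT10,BS16,BBNS} makes the optimal error local under stronger privacy notions. We use two facts about $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) from~\cite{BS16}. Adding $n$ elements changes the output distribution by at most $\rho n^2$ in relative entropy, and $(\eps,0)$-privacy implies $(\eps^2/2)$-zCDP.

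\begin{proposition}\label{prop:cdp}
Let $\opt$ denote the optimal error under $\rho$-zCDP, or under $(\eps,0)$-privacy with $\rho=\eps^2/2$. Let $N=\lceil e^{2\rho n^2+1}\rceil$. Then $\opt(n,A)\le5\max_{|S|\le N}\opt(n,A_S)$ for every $A$.
\end{proposition}
\begin{proof}
Let $u$ exceed the maximum, and let $S$ be a maximal set of columns at pairwise distance greater than $4u/n$. Suppose that $S$ has a subset of size $N$. Run a mechanism with error at most $u$ for that subset on $n$ copies of a uniformly random element of it. The output identifies the element with probability at least $3/4$. By Fano's inequality the mutual information is at least $\frac34\ln N-\ln2>\rho n^2$, while comparison with the empty database bounds it by $\rho n^2$. Hence $|S|<N$. Rounding each element to $S$ and using a mechanism for $A_S$ gives error at most $5u$.
\end{proof}

\section{Conclusion}

Under approximate differential privacy, a workload can be hard for a reason that none of its small submatrices or projections reveals. Two questions remain. The first is quantitative. If we allow witnesses with $2^{\mathrm{poly}(n)}$ columns, the loss in~\eqref{eq:nik} cannot be made polylogarithmic in $n$ alone, but our examples are consistent with a loss polynomial in $\log n$ and $\log\log|\univ|$. The second is the algorithmic part of Nikolov's question: is there a polynomial time mechanism whose competitive ratio is polylogarithmic in $n$ and $1/\delta$ alone? By Theorem~\ref{thm:main}, the analysis of such a mechanism would have to use global properties of the workload.

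\begin{thebibliography}{99}
\small
\bibitem{ABLMM} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{J. ACM}, 2022.
\bibitem{ABLT} S.~Arora, B.~Bollob\'as, L.~Lov\'asz, and I.~Tourlakis. Proving integrality gaps without knowing the linear program. \emph{Theory of Computing}, 2006.
\bibitem{AGS} G.~Arzhantseva, E.~Guentner, and J.~\v{S}pakula. Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.}, 2012.
\bibitem{BHMSY} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 2019.
\bibitem{BBNS} J.~B{\l}asiok, M.~Bun, A.~Nikolov, and T.~Steinke. Towards instance-optimal private query release. In \emph{SODA}, 2019.
\bibitem{BLR} A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to non-interactive database privacy. In \emph{STOC}, 2008.
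\bibitem{Bol80} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.}, 1980.
\bibitem{BLM20} O.~Bousquet, R.~Livni, and S.~Moran. Synthetic data generators: sequential and private. In \emph{NeurIPS}, 2020.
\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015. arXiv:1504.07553.
\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{DVGM} D.~Desfontaines, J.~Voss, B.~Gipson, and C.~Mandayam. Differentially private partition selection. \emph{PoPETs}, 2022.
\bibitem{DS26} P.~Dharangutte and A.~Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.
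\bibitem{DN} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. In \emph{PODS}, 2003.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem{Erd62} P.~Erd\H{o}s. On circuits and subgraphs of chromatic graphs. \emph{Mathematika}, 1962.
\bibitem{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{KN17} A.~Kattis and A.~Nikolov. Lower bounds for differential privacy from Gaussian width. In \emph{SoCG}, 2017.
\bibitem{KKMN} A.~Korolova, K.~Kenthapadi, N.~Mishra, and A.~Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.
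\bibitem{KS13} M.~Krivelevich and B.~Sudakov. The phase transition in random graphs: a simple proof. \emph{Random Structures \& Algorithms}, 2013.
\bibitem{LT24} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem{MSY26} S.~Moran, A.~Shlimovich, and C.~Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.
\bibitem{MN12} S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting via discrepancy. In \emph{STOC}, 2012.
\bibitem{Nik15} A.~Nikolov. An improved private mechanism for small databases. In \emph{ICALP}, 2015.
\bibitem{NTZ} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. In \emph{STOC}, 2013.
\bibitem{Ost12} M.~Ostrovskii. Low-distortion embeddings of graphs with large girth. \emph{J. Funct. Anal.}, 2012.
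\bibitem{ST26} U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.
\bibitem{Vad17} S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.
\end{thebibliography}

\end{document}
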